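# Trading Global for Local Stability in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov decision processes in which a controller must attain a prescribed expected mean payoff while restricting *both* the global variance $g$ and the expected local variance $\ell$. Brázdil, Chatterjee, Forejt and Kučera combined the two quantities into the hybrid variance, which amounts to bounding $g+\ell$. We ask what happens under any other requirement, that is, any closed and downward closed set of pairs $(g,\ell)$.

Allowing real transition probabilities, we determine the exact worst-case memory of randomized strategies for every requirement. It is 1, 2, 3 or infinite. For every semi-algebraic requirement, we show that strategy existence in rational models is either in PTIME or NP-complete, and we give the criterion. The two classifications pull in opposite directions: finite memory needs a boundary of slope at least $-1$, and polynomial time needs slope at most $-1$, apart from degenerate pieces. Consequently, unless P = NP, the hybrid variance is, up to a change of scale, the only continuous, strictly increasing, semi-algebraic combination of the two variances with both properties.

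Finally, we consider an upper bound on the expected mean payoff in place of a prescribed value. The criterion for finite memory stays the same, but every nontrivial semi-algebraic requirement other than a zero-variance requirement becomes NP-complete.

## I. Introduction

A Markov decision process (MDP) describes a system in which a controller repeatedly selects an action, collects a reward, and moves to a random state. The usual measure of long-run performance is the expected *mean payoff*, the average reward per step.

Systems with equal performance can be unstable in different ways. Consider a server that transmits at either 1 or 3 Mbit/s and has to deliver 2 Mbit/s on average. It may toss a coin for each client and keep the chosen rate. Then every connection is smooth, but clients are treated unequally. It may instead alternate between the rates. Then clients are treated equally, but every connection fluctuates. Brázdil, Chatterjee, Forejt and Kučera [1] measure the first defect by the *global variance* $g$ and the second by the expected *local variance* $\ell$. The two servers have $(g,\ell)=(1,0)$ and $(0,1)$.

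To control both defects, [1] introduces the *hybrid variance*, which equals $g+\ell$ whenever the relevant limits exist. This fixes the exchange rate between the defects at one, so the two servers are rated equally. A designer may prefer another rate, a separate bound on each variance, or a bound on the sum of the standard deviations. This leads to our question: *which joint requirements on $g$ and $\ell$ can be met by finite controllers, which can be decided efficiently, and does the sum have any special status among them?*

**The Results.** A *requirement* is a non-empty, closed, downward closed set $D\subseteq[0,\infty)^2$ of admissible pairs $(g,\ell)$. In items 1–3 the expected mean payoff must equal a given number, so that stability is compared at a fixed level of performance.

1. *(Memory).* Finite memory suffices in all MDPs iff $D$ is closed under converting local variance into the same amount of global variance, wherever it bounds $\ell$ at all. In that case three memory elements suffice, and we determine when one, two or three are needed (Theorem 1). The lower bounds may use irrational probabilities if $D$ is not a rational polygon. For local variance alone the answer is two, which closes the gap between two and three in [1, Table I].
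2. *(Complexity).* For semi-algebraic $D$, strategy existence is in PTIME if every smooth boundary arc that is neither vertical nor on an axis is concave with slope at most $-1$. Otherwise it is NP-complete (Theorem 2).
3. *(Hybrid variance).* The requirements that satisfy both criteria are exactly the unions of sets of the forms $\{g\le a\}$, $\{g+\ell\le b\}$ and $\{\ell=0,\ g\le c\}$ (Theorem 3). Thus the classification recovers the global, hybrid and zero-variance notions of [1].
4. *(Bounded performance).* If the expected mean payoff is only bounded from above, the criterion for finite memory is unchanged. Unless P = NP, the only tractable semi-algebraic requirements are then the trivial one and those asking for zero variance (Theorem 4).

Table I lists some instances.

| Requirement | Memory | Complexity |
|---|---|---|
| $g\le a$ (global) | 2 | PTIME |
| $\theta g+(1-\theta)\ell\le a$, $\ \frac12<\theta<1$ | infinite | PTIME |
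| $g+\ell\le a$ (hybrid) | 2 | PTIME |
| $\theta g+(1-\theta)\ell\le a$, $\ 0<\theta<\frac12$ | 2 | NP-complete |
| $\ell\le a$ (local) | 2 | NP-complete |
| $g\le a$ and $\ell\le b$ | infinite | NP-complete |
| $g\le a$ and $g+\ell\le b$, $\ a<b$ | infinite | PTIME |
| $\ell\le a$ and $g+\ell\le b$, $\ a<b$ | 3 | NP-complete |
| $\sqrt g+\sqrt\ell\le a$ | infinite | NP-complete |

*Table I. Exact memory and complexity at a prescribed expected mean payoff. All constants are positive rationals.*

The proofs rest on two operations that preserve the mean and the sum $g+\ell$. *Spreading* moves variance from $\ell$ to $g$ and produces finite-memory strategies. *Concentration* moves it from $g$ to $\ell$ and produces a convex program. Two difficulties remain. The convex program is not linear, yet it must be decided exactly. The hardness proofs must work for an arbitrary curved boundary.

**Related Work.** The closest work is [1], which treats each variance separately under an upper bound on the mean. It shows that two memory elements suffice for global and hybrid variance and three for local variance. It places the global problem in PSPACE, the other two in NP, and the zero-variance problems in PTIME. To our knowledge, joint requirements other than the hybrid variance have not been studied.

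The variance of the steady-state reward is considered in [6], [13], [14]. Fixing the mean makes that variance linear in the action frequencies (see [13]), and the PTIME entry for hybrid variance in Table I follows directly from the system $L_H$ of [1]. Infinite-memory strategies that switch ever more slowly between modes appear in [2] and, for variance in graphs, in [3]. Our Example 1 uses the same mechanism. Finite mixtures of strategies are studied in general in [9].

Placing the vertices of a polygon near a parabola to prove hardness is an idea from quadratic programming [10], [11]. To realize it in an MDP we use the expansion of the square by iterated tent maps, familiar from [15].

## II. Preliminaries

**Markov decision processes.** We use the model of [1]. An MDP has finite sets $S$ of states and $A$ of actions, an initial state, and a reward function $r:A\to\mathbb Q$. Each action $a$ is enabled in exactly one state and has a successor distribution $\delta(a)$. The non-empty set of actions enabled in $s$ is $\mathit{Act}(s)$. Probabilities may be real in statements about memory. In statements about complexity, all data are rational and written in binary.

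An *end component* is a strongly connected sub-MDP, and a maximal one is a *MEC*. For a MEC $C$, let $R_C$ be the set of runs that eventually use only actions of $C$.

**Strategies.** A strategy has a countable set of memory elements. The initial element, the memory updates and the actions may all be chosen at random. A *$k$-memory* strategy has at most $k$ elements, and a *memoryless* one has a single element. *MD* means memoryless and deterministic. A *mixture* draws one of finitely many strategies at the start and follows it forever. A mixture of $k$ memoryless strategies is a $k$-memory strategy. A finite-memory strategy induces a finite Markov chain, whose bottom strongly connected components are called *BSCCs*.

**Global, local, and hybrid variance.** For a run with rewards $r_1,r_2,\dots$, put
$$\mathit{mp}=\limsup_n\frac1n\sum_{i\le n}r_i,\qquad \mathit{lv}=\limsup_n\frac1n\sum_{i\le n}(r_i-\mathit{mp})^2 .$$
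For a strategy $\sigma$, put
$$e(\sigma)=\mathbb E^\sigma[\mathit{mp}],\qquad g(\sigma)=\mathbb V^\sigma[\mathit{mp}],\qquad \ell(\sigma)=\mathbb E^\sigma[\mathit{lv}].$$
The hybrid variance $\mathit{hv}$ is defined like $\mathit{lv}$, with $e(\sigma)$ in place of $\mathit{mp}$.

We call $\sigma$ *convergent* if the averages of $r$ and $r^2$ converge almost surely. Every finite-memory strategy is convergent. The *moments* $(\mu,w,q)$ of a convergent strategy are the expectations of $\mathit{mp}$, of $\mathit{mp}^2$, and of the limit average of $r^2$. Moments are affine under mixing, and
$$e=\mu,\qquad g=w-\mu^2,\qquad \ell=q-w,\qquad \mathbb E[\mathit{hv}]=g+\ell .$$

**Frequency functions.** A vector $x\ge0$ indexed by actions is *balanced* if $\sum_a x_a\delta(a)(s)=\sum_{a\in \mathit{Act}(s)}x_a$ for all states $s$. A *frequency function* on a MEC $C$ is a balanced probability vector supported on $C$. Let $P_C$ be the polygon of all pairs
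$$\Big(\sum_a x_ar(a),\ \sum_a x_ar(a)^2\Big),$$
where $x$ is a frequency function on $C$. Its lower boundary is $\varphi_C(m)=\min\{q:(m,q)\in P_C\}$. We use three standard facts.

- **(F1)** Under every strategy, almost every run lies in some $R_C$, and all accumulation points of its empirical action frequencies are frequency functions on $C$ [1, Lemma 1 and the proof of Claim 1].
- **(F2)** The set $Y$ of vectors $(\mathbb P^\sigma[R_C])_C$, over all strategies $\sigma$, is the convex hull of the vectors of MD strategies. It is a linear image of a polyhedron computable in polynomial time [8], [2].
- **(F3)** For every reward function, some MD strategy maximizes the expected mean payoff from all states at once. In a MEC taken as an MDP on its own, the optimal value is the largest average reward of a frequency function [12].

**Requirements.** The *profile* of a requirement $D$ is
$$f(g)=\sup\{\ell:(g,\ell)\in D\}\in\{-\infty\}\cup[0,\infty].$$
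It is non-increasing and upper semicontinuous. Let $J$ be the interval on which $f$ is finite, and put $H(g)=g+f(g)$.

We call $D$ **shallow** if
$$(g,\ell)\in D,\quad f(g)<\infty,\quad 0\le t\le\ell\quad\Longrightarrow\quad(g+t,\ell-t)\in D .$$
For shallow $D$, the profile is 1-Lipschitz on $J$, and it vanishes at the right endpoint of $J$ if there is one.

*Semi-algebraic* means definable in $(\mathbb R,+,\cdot,\le)$ with rational coefficients. For semi-algebraic $D$, the interval $\{0<f<\infty\}$ splits into finitely many algebraic points and open intervals on which $f$ is analytic [5]. A point $g>0$ is *regular* if $f$ is finite, positive and analytic near $g$. We call $D$ **steep** if both $f'(g)\le-1$ and $f''(g)\le0$ hold at every regular point.

**The studied problems.** A strategy $\sigma$ *meets* $(u,D)$ if $e(\sigma)=u$ and $(g(\sigma),\ell(\sigma))\in D$.

- *Memory.* Find the least number $k=\mathrm{mem}(D)$ such that, in every MDP and for every $u$, if some strategy meets $(u,D)$ then a $k$-memory strategy does.
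- *Strategy existence for $D$.* Given an MDP and $u\in\mathbb Q$, decide whether some strategy meets $(u,D)$.

## III. Exchanging the two variances

We begin with an example in which a joint requirement needs infinite memory. This never happens for the three variances of [1] taken separately.

**Example 1.** The MDP $W(c,R)$ has two states, with self-loops of rewards $c+R$ and $c-R$. Two *switching* actions, one in each direction, have rewards $c+2R$ and $c-2R$. Consider a run with convergent action frequencies. Let $\xi$ be its total frequency of switching, and let $d=\mathit{mp}-c$. Then
$$|d|\le R,\qquad \mathit{lv}=R^2+3R^2\xi-d^2. \tag{1}$$
Under a finite-memory strategy, $\xi=0$ almost surely implies $|d|=R$, because a BSCC without switching uses only one loop. With infinite memory we can use the loops alternately for $1,2,3,\dots$ steps, which gives $\xi=d=0$. Hence in $W(0,1)$ the requirement $2g+\ell\le1$ can be met at mean $0$, but only with infinite memory.

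For a general MDP, let $K\subseteq\mathbb R^3$ be the convex hull of the *generators*
$$\sum_C y_C\,(m_C,m_C^2,q_C),\qquad y\text{ a vertex of }Y,\quad (m_C,q_C)\in P_C .$$
The set $K$ is compact and convex. It therefore consists exactly of the points
$$\sum_C y_C\int(m,m^2,q)\,d\nu_C(m,q), \tag{2}$$
where $y\in Y$ and each $\nu_C$ is a probability measure on $P_C$. By (F1), it contains the moments of every convergent strategy.

**Proposition 1.**

1. *For every strategy $\sigma$ there is $(\mu,w,q)\in K$ with $\mu=e(\sigma)$, $w-\mu^2=g(\sigma)$, $q-w\le\ell(\sigma)$ and $q-\mu^2\le\mathbb E^\sigma[\mathit{hv}]$.*

*Moreover, the following hold for every $(\mu,w,q)\in K$.*

2. *Some convergent strategy has moments $(\mu,w,q)$.*
3. *For every $\varepsilon>0$, a mixture of memoryless strategies has moments $(\mu,w,q')$ with $q'\le q+\varepsilon$.*
4. *(Spreading.) A mixture of MD strategies has moments $(\mu,w^+,q)$ with $w^+\ge w$.*
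5. *(Concentration.) There are $y\in Y$ and $(m_C,q_C)\in P_C$ such that $\sum_Cy_C(m_C,m_C^2,q_C)=(\mu,w^-,q)$ with $w^-\le w$.*

We need two lemmas, proved in Appendix A. A strategy *realizes* $(m,q)$ in $C$ if, from every state of $C$, it stays in $C$ and makes the averages of $r$ and $r^2$ converge to $m$ and $q$ almost surely.

**Lemma 1.** *Let $(m,q)\in P_C$. (a) If it is a vertex, an MD strategy realizes it. (b) In any case, some strategy realizes it. (c) For every $\varepsilon>0$, a memoryless strategy realizes some $(m,q')$ with $q'\le q+\varepsilon$.*

**Lemma 2.** *For every vertex $y$ of $Y$ there are a set $T$ of MECs and an MD strategy $\pi$ that almost surely visits a MEC of $T$, with the following property. Every strategy that follows $\pi$ until the first such visit, and then stays in the visited MEC, satisfies $\mathbb P[R_C]=y_C$ for all $C$.*

*Proof of Proposition 1.* For item 1, put $\mu=e(\sigma)$. Given a run in $R_C$, choose a sequence of times along which the average reward tends to $\mathit{mp}$ and the action frequencies converge. By (F1), almost surely
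$$\mathit{lv}\ge\varphi_C(\mathit{mp})-\mathit{mp}^2,\qquad \mathit{hv}\ge\varphi_C(\mathit{mp})-2\mu\,\mathit{mp}+\mu^2. \tag{3}$$
In (2), take $y_C=\mathbb P^\sigma[R_C]$, and let $\nu_C$ be the law of $(\mathit{mp},\varphi_C(\mathit{mp}))$ given $R_C$. This is the required point.

By mixing, it suffices to prove items 2–4 for generators. Items 2 and 3 follow by combining Lemma 2 with Lemma 1(b) and 1(c), respectively. For item 4, draw in each $P_C$ a random vertex with expectation $(m_C,q_C)$. For each outcome, Lemmas 2 and 1(a) give an MD strategy. The mixture of these strategies preserves $\mu$ and $q$, and $w^+\ge w$ by Jensen's inequality.

For item 5, replace each $\nu_C$ in (2) by its barycenter and apply Jensen's inequality. ∎

By items 1 and 2, some strategy meets $(u,D)$ iff some $(u,w,q)\in K$ has $(w-u^2,q-w)\in D$. The same items show that, at any given mean, a bound on $\mathbb E[\mathit{hv}]$ is achievable iff the same bound on $g+\ell$ is.

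In items 3 and 4 we may lower $q$, with the other two moments fixed, within the convex hull of the moments of the mixed strategies. We end on a face of dimension at most two, so three strategies suffice by Carathéodory's theorem. This gives the following.

**Corollary 1.** *For every strategy $\sigma$ and every $\varepsilon>0$, some 3-memory strategy has the same mean and global variance as $\sigma$, and expected local variance at most $\ell(\sigma)+\varepsilon$.*

## IV. Memory

Example 1 shows that the $\varepsilon$ in Corollary 1 cannot always be removed. The next theorem gives the exact answer for each requirement.

**Theorem 1.** *If $D$ is not shallow, there is an MDP in which $(0,D)$ is met by some strategy but by no finite-memory strategy. If $D$ is shallow, then*
$$\mathrm{mem}(D)=\begin{cases}1&\text{if }D\subseteq\{g=0\},\\ 2&\text{if }D\not\subseteq\{g=0\}\text{ and }f\text{ is convex on }J,\\ 3&\text{if }f\text{ is not convex on }J.\end{cases}$$
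*The upper bounds are attained by mixtures of memoryless strategies.*

*Proof of the upper bounds.* Let $D$ be shallow, and let $(u,w,q)\in K$ satisfy $(w-u^2,q-w)\in D$.

Suppose first that $f(w-u^2)=\infty$. Take a mixture from Proposition 1(3), and lower $w$, with $\mu$ fixed, within the planar convex hull of the pairs $(\mu,w)$ of its components. This yields a mixture of two memoryless strategies with mean $u$ and $g\le w-u^2$. It meets $(u,D)$ whatever its local variance is.

Suppose now that $f(w-u^2)<\infty$. Let $M$ be the set of pairs $(g,\ell)$ of mixtures of MD strategies with mean $u$. It is an affine copy of a plane section of the polytope spanned by the moments of MD strategies. So $M$ is a polygon, and each of its vertices is attained by mixing two MD strategies. Spreading and shallowness give a point $(g,\ell)\in M\cap D$ with $g\in J$. Lowering $q$ as for Corollary 1 shows that three MD strategies suffice.

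If $f$ is convex on $J$, we claim that $D$ contains a vertex of $M$.

- If $\ell=0$, then $(g,\ell)$ is a convex combination of vertices on the axis $\ell=0$, and the leftmost of them lies in $D$.
- If $\ell>0$, choose an affine function $\alpha$ with $\alpha\le f$ on $J$ and $\alpha(g)=f(g)$. It exists because $f$ is convex and Lipschitz. Some vertex $(g',\ell')$ satisfies $\ell'\le\alpha(g')$. It lies in $D$ unless $g'$ exceeds the right endpoint $c$ of $J$. In that case $g<c<g'$ with $\alpha(g)>0$, $\alpha(c)\le f(c)=0$ and $\alpha(g')\ge0$, which is impossible for an affine function.

Finally, let $D\subseteq\{g=0\}$. Every component of the mixture obtained above has $\mathit{mp}=u$ almost surely. The component with the least $\ell$ meets $(u,D)$ on its own. ∎

The lower bounds use a device that translates the achievable pairs. Suppose that an initial random branching has probability at least $\frac12$ left unassigned. A *ballast $(g,\ell)$* takes an integer $B>0$ with $B^2>2(g+\ell)$ and distributes this probability as follows:

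- $g/(2B^2)$ to each of two absorbing loops with rewards $B$ and $-B$;
- $\ell/B^2$ to a two-step cycle with rewards $B,-B$;
- the positive remainder to an absorbing loop with reward $0$.

The ballast contributes $0$ to $\mathbb E[\mathit{mp}]$, $g$ to $\mathbb E[\mathit{mp}^2]$, and $\ell$ to $\mathbb E[\mathit{lv}]$. Below, $R$ is a sufficiently large integer, and $\mathbb E'$ is expectation conditioned on entering the controlled part of the MDP.

*Proof of the lower bounds.* **Infinite memory.** Let $(g,\ell)$ and $t$ violate shallowness, and put $g_1=g+t$. Then $H(g)\ge g+\ell>H(g_1)$. By upper semicontinuity, $H$ attains a finite maximum $h$ on $[g,g_1]$ at some point $g_0$. Thus
$$g_0<g_1\le h,\qquad H\le h\text{ on }[g_0,g_1],\qquad H(g_1)<h .$$
Enter $W(0,R)$ with probability $p=(g_1-g_0)/R^2$, and add a ballast $(g_0,h-g_1)$. Slow switching gives mean $0$ and the pair $(g_0,h-g_0)\in D$.

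By (1), a finite-memory strategy $\sigma$ with mean $0$ satisfies
$$g(\sigma)=g_0+p\,\mathbb E'[d^2]\in[g_0,g_1],\qquad g(\sigma)+\ell(\sigma)=h+3pR^2\,\mathbb E'[\xi]. \tag{4}$$
If $\mathbb E'[\xi]>0$, the sum exceeds $h\ge H(g(\sigma))$. If $\mathbb E'[\xi]=0$, then $g(\sigma)=g_1$ and the sum is $h>H(g_1)$. In both cases the pair lies outside $D$.

**Two elements.** If $D\not\subseteq\{g=0\}$, then $(\rho^2,0)\in D$ for some rational $\rho>0$. Take a state with a loop of reward $\rho$ and an exit to an absorbing loop of reward $-\rho$. A single fair coin toss meets $(0,D)$. Every memoryless strategy has mean $\rho$ or $-\rho$.

**Three elements.** Let $D$ be shallow and $f$ not convex on $J$. Then $f$ lies strictly above its chord somewhere on an interval $[g_1,g_2]\subseteq J$. Let $-\lambda$ be the slope of this chord. Since $f$ is non-increasing, 1-Lipschitz and not affine there, $0<\lambda<1$. Let $\alpha$ be the lowest affine function of slope $-\lambda$ with $\alpha\ge f$ on $[g_1,g_2]$. It touches $f$ at an interior point $g^*$ and at neither endpoint.

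Take a state $s$ with two loops of rewards $R$ and $-R$, and a third action of reward $0$. With probabilities $\frac\lambda4,\frac\lambda4,1-\frac\lambda2$, the third action leads to states that return to $s$ with rewards $2R,-2R,0$, respectively. The polygon of this MEC has vertices $(\pm R,R^2)$ and $(0,\lambda R^2)$. Hence
$$\varphi(m)-m^2=\lambda(R^2-m^2)+(1-\lambda)\,|m|\,(R-|m|).$$
Enter $s$ with probability $p=(g_2-g_1)/R^2$, and add a ballast $(g_1,\alpha(g_2))$. A mixture of the three MD strategies, with equal weights on the two loops, has mean $0$ and attains $(g^*,\alpha(g^*))\in D$.

Conversely, let $\sigma$ have mean $0$. Then $g(\sigma)=g_1+p\,\mathbb E'[\mathit{mp}^2]\in[g_1,g_2]$, and (3) gives
$$\ell(\sigma)\ge\alpha(g(\sigma))+p(1-\lambda)\,\mathbb E'\big[\,|\mathit{mp}|\,(R-|\mathit{mp}|)\,\big].$$
If $\sigma$ meets $(0,D)$, it follows that $\mathit{mp}\in\{-R,0,R\}$ almost surely in this MEC, and that $g_1<g(\sigma)<g_2$. As the mean is $0$, all three values have positive probability. A finite-memory $\sigma$ therefore has three distinct BSCCs through $s$. No two of them can visit $s$ with the same memory element. ∎

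If $D$ is given by finitely many rational linear inequalities, all numbers in these constructions can be chosen rational. Applying the theorem to $D=\{\ell\le\ell(\sigma)\}$ and $u=e(\sigma)$ improves the bound of [1, Theorem 2].

**Corollary 2.** *For every strategy, some 2-memory strategy has the same expected mean payoff and no larger expected local variance.*

## V. Complexity

Spreading is harmless for shallow requirements. Concentration is harmless for steep ones, and this leads to an algorithm.

**Theorem 2.** *Let $D$ be a fixed semi-algebraic requirement. Strategy existence for $D$, at a prescribed expected mean payoff, is in PTIME if $D$ is steep and NP-complete otherwise.*

*If $D$ is part of the input, given by rational inequalities $a_ig+b_i\ell\le c_i$ with $a_i,b_i,c_i\ge0$, the problem is in NP. It is in PTIME when $a_i\ge b_i$ for all $i$.*

We subtract $u$ from all rewards and assume $u=0$.

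**Membership in NP.** Put $K^\uparrow=K+\{(0,0,t):t\ge0\}$. The following lemma is proved in Appendix B.

**Lemma 3.** *The set $K^\uparrow$ is a finite union of sets $K_\tau$, indexed by certificates $\tau$ of polynomial length that can be recognized in polynomial time. From $\tau$ one can compute, in polynomial time, an existential formula over the reals that defines $K_\tau$. Its degree and its number of variables are bounded by absolute constants.*

When the degree and the number of variables are bounded, real quantifier elimination runs in polynomial time and outputs polynomials of polynomial bit size [4]. So we can guess $\tau$ and test whether some $(0,w,q)\in K_\tau$ has $(w,q-w)\in D$.

**Steep requirements.** Here we work in the coordinates $(g,g+\ell)=(w,q)$.

**Lemma 4.** *Let $E\subseteq\mathbb R^2$ be closed, convex and downward closed, with $(0,0)\in E$, and let it be given by a quantifier-free formula of bounded degree. One can decide in polynomial time whether some strategy has mean $0$ and $(g,g+\ell)\in E$.*

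*Proof.* Write $x(C)=\sum_{a\in C}x_a$. Let $F$ be the polytope of balanced vectors $x$ that vanish outside the MECs and satisfy $(x(C))_C\in Y$ and $\sum_ax_ar(a)=0$. By (F2), we can solve linear programs over $F$ in polynomial time. If $F$ is empty, we reject. Otherwise put $\rho=\max_a|r(a)|$ and
$$\gamma(x)=\sum_C\max_{|m|\le\rho}\sum_{a\in C}x_a\big(2m\,r(a)-m^2\big),\qquad q(x)=\sum_ax_ar(a)^2 .$$
Both functions are convex on $\mathbb R^A$, are $3\rho^2$-Lipschitz in the 1-norm, and can be evaluated exactly. For $x\in F$, we have $\gamma(x)=\sum_Cx(C)m_C^2$, where $m_C$ is the average reward of $x$ in $C$. So the points $(0,\gamma(x),q(x))$ with $x\in F$ are exactly the points with mean $0$ of the form in Proposition 1(5).

Define $\Delta(w,q)=\min\{t\ge0:(w-t,q-t)\in E\}$. This function is convex, non-decreasing and 1-Lipschitz in the maximum norm. Binary search computes $k$ bits of it in polynomial time. By Proposition 1, we must decide whether
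$$t^*=\min_{x\in F}\Delta(\gamma(x),q(x))=\min_{(0,w,q)\in K^\uparrow}\Delta(w,q)$$
is zero.

The first expression lets us approximate $t^*$. By the Lipschitz bounds, $t^*$ is the global minimum of the convex function
$$x\mapsto\Delta(\gamma(x),q(x))+3\rho^2\,\mathrm{dist}_1(x,F),$$
and this minimum is attained in $[0,1]^A$. The distance term is computed by linear programming. A convex function given by an evaluation oracle can be minimized over a box to accuracy $2^{-k}$ in oracle-polynomial time [7, Theorem 4.3.13]. We apply this to the box $[-1,2]^A$.

The second expression separates $t^*$ from zero. For a certificate $\tau$ whose set contains a minimizer,
$$\{t\ge0:\ \exists(0,w,q)\in K_\tau\text{ with }(w-t,q-t)\in E\}=[t^*,\infty).$$
By quantifier elimination, $t^*$ is a root of a non-zero integer polynomial of polynomial bit size. By Cauchy's bound, either $t^*=0$ or $t^*\ge2^{-p(n)}$, where $n$ is the input size and $p$ is a fixed polynomial. An approximation within $2^{-p(n)-2}$ distinguishes the two cases. The algorithm does not need to find $\tau$. ∎

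The last claim of Theorem 2 follows by taking $E=\{(w,q):(a_i-b_i)w+b_iq\le c_i\text{ for all }i\}$.

Now let $D$ be steep. We cover $D$ by finitely many of its subsets and test each one.

*Points with $f(g)=\infty$.* If there are any, they form a set $\{g\le a\}$, where possibly $a=\infty$. Lemma 4 applies.

*Points with $0<f(g)<\infty$.* Split this interval of $g$ into finitely many pieces $Z$, each a single point or an open interval of regular points. The function $H$ is concave and non-increasing on each piece. It is non-increasing on the whole interval, because $f$ can only jump downwards. Let $E_Z$ be the closure of
$$\{(w,q):(w,q)\le(g,H(g))\text{ for some }g\in Z\}.$$
This set satisfies the assumptions of Lemma 4, and it contains $(g,g+\ell)$ for every $(g,\ell)\in D$ with $g\in Z$.

Conversely, let $0\le w\le q$ and $(w,q)\le(g,H(g))$ with $g\in Z$. Then $f(w)=\infty$ or $H(w)\ge H(g)\ge q$, so $(w,q-w)\in D$. This extends to all $(w,q)\in E_Z$ with $0\le w\le q$. Indeed, $D$ is closed, and in an approximating sequence we may replace $w_n$ by $\max(w_n,0)$ and then $q_n$ by $\max(q_n,w_n)$.

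*Points with $\ell=0$.* They form a set $\{\ell=0,\ g\le c\}$. A point (2) has $q=w$ iff every $\nu_C$ with $y_C>0$ is supported on pairs $(m,m^2)$. Such pairs come exactly from frequency functions that use a single reward value. Hence the least $g$ achievable with $\ell=0$ is the minimum of $q(x)$ over those $x\in F$ whose restriction to each reward value is balanced. This is a linear program, and we compare its value with $c$.

**Hardness.** Both reductions start from the next lemma, proved in Appendix B.

**Lemma 5.** *From a 3-CNF formula one can compute, in polynomial time, a rational $\eta\in(0,1)$ and a layered acyclic MDP $N$ in which every play has exactly $L$ actions. Each action has a rational label $(U_a,V_a)\in[-1,1]^2$. The set $Q$ of expected label sums $(U,V)$, over all strategies, satisfies $|U|\le1$ and the following:*

- *if the formula is satisfiable, some MD strategy has $V\le U^2-\eta$;*
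- *otherwise $V\ge U^2+\eta$ throughout $Q$.*

If $D$ is not steep, there is a rational regular point $g_0$ with $f''(g_0)>0$ or $f'(g_0)>-1$. The values of $f,f',f''$ at $g_0$ are fixed algebraic numbers, so we can approximate them to polynomially many bits. The constants in $O(\cdot)$ below depend only on $D$, and $c_D$ is a sufficiently small positive rational depending only on $D$.

*Case 1: $f''(g_0)>0$.* Put $\varepsilon=c_D\eta/L$. Choose rationals $b_0,b_1,b_2$ within $\varepsilon^3$ of $f(g_0)$, $f'(g_0)$ and $f''(g_0)/2$. After the $i$-th action of $N$, stop with probability $1/(L-i+1)$. The stopping layer is then uniform on $\{1,\dots,L\}$ under every strategy. On stopping after $a$, enter a ballast
$$\big(g_0+\varepsilon LU_a,\ \ b_0+b_1\varepsilon LU_a+b_2\varepsilon^2LV_a\big).$$
Both entries are positive. Every strategy has mean $0$, and the achievable pairs are
$$(g,\ell)=(g_0+\varepsilon U,\ b_0+b_1\varepsilon U+b_2\varepsilon^2V),\qquad (U,V)\in Q .$$
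By Taylor's theorem,
$$\ell-f(g)=\tfrac12f''(g_0)\,\varepsilon^2(V-U^2)+O(\varepsilon^3).$$
So some strategy meets $(0,D)$ iff the formula is satisfiable.

*Case 2: $f'(g_0)>-1$.* Put $\kappa^*=1+f'(g_0)\in(0,1]$, $\beta=1/(8L)$ and $\varepsilon=c_D\beta^2\eta$. Choose a rational $\kappa\in[\kappa^*/2,1]$ within $\varepsilon$ of $\kappa^*$.

We turn $N$ into a strongly connected MDP $N^\circ$. Give all its actions reward $0$. After each action $a$, insert one step whose reward is drawn from $\{-1,0,1\}$ with mean $2L\beta U_a$ and second moment $\frac12+2L\kappa\beta^2V_a$. Such a distribution exists, since the mean is at most $\frac14$ in absolute value and the second moment lies in $[\frac14,1]$. It is implemented by a random move to one of three auxiliary states, whose actions continue according to $\delta(a)$. After the last layer, restart $N$. Delete unreachable states.

A round has $2L$ steps. On the actions of $N$, the frequency functions of $N^\circ$ are the expected action counts of strategies in $N$, divided by $2L$. The polygon of $N^\circ$ is therefore
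$$\{(\beta U,\ \tfrac14+\kappa\beta^2V):(U,V)\in Q\}.$$
If the formula is unsatisfiable, (3) shows that under every strategy, almost surely,
$$\mathit{lv}+(1-\kappa)\,\mathit{mp}^2\ \ge\ \tfrac14+\kappa\beta^2\eta . \tag{5}$$
If it is satisfiable, the MD strategy of Lemma 5 makes $\mathit{mp}$ almost surely constant, and the left side of (5) at most $\frac14-\kappa\beta^2\eta$.

Enter $N^\circ$ with probability $\varepsilon/2$, and a copy with negated rewards with probability $\varepsilon/2$. Both bounds hold in the copy too. Add a ballast $(g_0,\ell_0)$, where $\ell_0$ is a rational within $\varepsilon^2$ of $f(g_0)-\varepsilon/4$. A strategy with mean $0$ has $g=g_0+\varepsilon\,\mathbb E'[\mathit{mp}^2]$ and $\ell=\ell_0+\varepsilon\,\mathbb E'[\mathit{lv}]$. Hence
$$\ell-f(g)=\varepsilon\Big(\mathbb E'\big[\mathit{lv}+(1-\kappa)\,\mathit{mp}^2\big]-\tfrac14\Big)+O(\varepsilon^2).$$
For an unsatisfiable formula this is always positive. For a satisfiable one, playing the same MD strategy in both copies gives mean $0$ and makes it negative. This completes the proof of Theorem 2. ∎

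## VI. Hybrid variance

We now intersect the two classifications.

**Theorem 3.** *A semi-algebraic requirement is both shallow and steep iff it is a union of one or more of the sets*
$$\{g\le a\},\qquad\{g+\ell\le b\},\qquad\{\ell=0,\ g\le c\},$$
*where $a,b,c\in[0,\infty]$. Unless P = NP, these are exactly the semi-algebraic requirements that admit both finite-memory strategies and a polynomial-time decision procedure at a prescribed mean. Two memory elements suffice for all of them.*

*Proof.* Such a union is shallow, and $f(g)=b-g$ near each regular point, so it is also steep. Its profile on $J$ is $0$ or $\max(b-g,0)$, which is convex.

Conversely, let $D$ be shallow and steep. On the interval $\{0<f<\infty\}$, the profile is 1-Lipschitz, and $f'\le-1$ outside finitely many points. So $f(g)=b-g$ there, for some $b$. If this interval is non-empty, then $\{g+\ell\le b\}\subseteq D$: to its left $f$ is infinite, and to its right shallowness applies. Every point of $D$ has $f(g)=\infty$, or $f(g)=b-g$, or $\ell=0$. This gives the decomposition. The remaining claims follow from Theorems 1 and 2. ∎

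**Corollary 3.** *Assume P ≠ NP. Let $\Phi:[0,\infty)^2\to\mathbb R$ be continuous, semi-algebraic and strictly increasing in each argument. The following are equivalent:*

- *every non-empty set $\{\Phi\le v\}$ with $v\in\mathbb Q$ admits finite-memory strategies and a polynomial-time decision procedure at a prescribed mean;*
- *$\Phi$ is a function of $g+\ell$.*

*Proof.* By Theorem 3, the second statement implies the first. For the converse, write $D=\{\Phi\le v\}$ as in Theorem 3, and suppose that it is not the whole quadrant. Any point dominated by a different point of $D$ has $\Phi<v$, so it is interior to $D$ relative to the quadrant.

A part $\{g\le a\}$ would violate this at $(a,\ell)$ for large $\ell$. So would a non-degenerate segment of the axis $\ell=0$ that is not covered by $\{g+\ell\le b\}$. Thus every non-empty rational sublevel set has the form $\{g+\ell\le b\}$ with $b\in[0,\infty]$. Two points with the same sum lie in the same rational sublevel sets, so they have the same value of $\Phi$. ∎

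## VII. Bounded performance

In [1], the condition on performance is $e(\sigma)\le u$. This does not affect the need for infinite memory. It does affect complexity, because choosing the mean is a further source of hardness.

**Theorem 4.** *Replace $e(\sigma)=u$ by $e(\sigma)\le u$ in the studied problems.*

1. *Finite memory suffices for a requirement $D$ in all MDPs iff $D$ is shallow.*
2. *For fixed semi-algebraic $D$, strategy existence is in PTIME if $D$ is the origin, one axis, the union of both axes, or the whole quadrant. Otherwise it is NP-complete.*

The polynomial cases are ordinary mean-payoff optimization and the zero-variance problems solved in [1, Theorem 4]. The other claims follow by adapting the constructions above, as shown in Appendix C.

## VIII. Conclusion

At a prescribed expected mean payoff, we have classified all joint requirements on global and local variance by memory, and all semi-algebraic ones by complexity. Among sums with two positive weights, a larger weight on global variance can force infinite memory, and a larger weight on local variance makes strategy existence NP-complete. Equal weights, that is, the hybrid variance, avoid both.

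Our exact algorithm relies on the ellipsoid method, and it would be useful to have a combinatorial one. We also leave open the classification for vector rewards, where $g$ and $\ell$ become covariance matrices.

## Appendix

### A. Proofs for Exchanging the Two Variances

**1) Proof of Lemma 1.** (a) Choose a linear function that is maximized over $P_C$ only at the given vertex, and apply (F3) to the corresponding combination of $r$ and $r^2$. Under an optimal MD strategy, the stationary distribution of every BSCC is an optimal frequency function, so it maps to the vertex. The ergodic theorem gives the claim.

(b) Write $(m,q)$ as a convex combination of vertices with weights $c_i$, and take their strategies $\pi_i$ from (a). In round $n$, play each $\pi_i$ for a phase of $\lfloor c_in\rfloor$ steps. The limit average of $r$ under $\pi_i$ is the same from all states. By the Poisson equation, the reward of a phase is therefore its length times this average, plus a bounded term, plus a sum of bounded martingale differences. The first $t$ steps contain $O(\sqrt t)$ phases, each of length $O(\sqrt t)$. By the strong law for martingales, the average of $r$ tends to $m$ almost surely. The same argument applies to $r^2$.

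(c) If $m$ is an endpoint of the range of means in $P_C$, then $(m,\varphi_C(m))$ is a vertex and (a) applies. Otherwise there is a frequency function $x^+$ with mean $m$ that is positive on all actions of $C$. To obtain it, mix the frequencies of the uniformly random strategy with a frequency function of extreme mean.

Let $x$ be a frequency function that maps to $(m,q)$. For small $\lambda>0$, the vector $(1-\lambda)x+\lambda x^+$ is positive, has mean $m$, and has second moment at most $q+\varepsilon$. Playing actions in proportion to it gives an irreducible chain with exactly these frequencies. ∎

**2) Proof of Lemma 2.** Choose numbers $c_C$ such that $y$ is the unique maximizer of $\sum_Cc_Cy_C$ over $Y$. Give reward $c_C$ to the actions of $C$ and reward $0$ to all other actions. The expected mean payoff of a strategy is then $\sum_Cc_C\,\mathbb P[R_C]$.

Let $\pi$ be an MD strategy that is optimal from every state. The optimal value is constant on each MEC. Let $T$ consist of the MECs $C$ on which it equals $c_C$. Every BSCC of $\pi$ lies in a MEC of $T$, so $\pi$ visits such a MEC almost surely. From the first visit to some $C\in T$, following $\pi$ and staying in $C$ both yield $c_C$ in expectation. Hence every strategy described in the lemma is optimal, and by uniqueness its vector is $y$. ∎

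### B. Proofs for Complexity

**1) Proof of Lemma 3.** A certificate consists of eight MD strategies $\pi_1,\dots,\pi_8$ and, for each MEC $C$:

- a segment $\{(m,k_Cm+d_C):m\in I_C\}\subseteq P_C$, possibly a single point, given by rationals of polynomial size;
- an expression $m_C$, which is either an endpoint of $I_C$ or $z+\lambda k_C$.

Here $z$ and $\lambda$ are real variables shared by all MECs. The containment of each segment is checked by linear programming. Let $y^i\in Y$ be the vector of $\pi_i$, and consider the eight points
$$\text{the moments of }\pi_i\quad(i\le4),\qquad \sum_Cy^i_C\,(m_C,\ m_C^2,\ k_Cm_C+d_C)\quad(i\ge5).$$
A point $(\mu,w,q)$ belongs to $K_\tau$ if there are $z,\lambda$ with $m_C\in I_C$ for all $C$, and a convex combination $(\mu,w,q')$ of these eight points with $q'\le q$. This is a formula of degree three with ten quantified variables. All eight points lie in $K$, so $K_\tau\subseteq K^\uparrow$.

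Conversely, let $(\mu,w,q)\in K$. By spreading and Carathéodory's theorem, a mixture of four MD strategies $\pi_1,\dots,\pi_4$ has moments $(\mu,w^+,q)$ with $w^+\ge w$.

Next take $y$ and $m_C$ from Proposition 1(5). For each $C$, choose an edge of the graph of $\varphi_C$ above $m_C$, or the whole graph if it is a point. Its endpoints are vertices of $P_C$, so they have polynomial size. Now minimize $\sum_Cy_Cm_C^2$ over $m_C\in I_C$, keeping both $\sum_Cy_Cm_C$ and $\sum_Cy_Ck_Cm_C$ fixed.

The objective is convex and the constraints are linear, so Lagrange multipliers exist. That is, for some $z$ and $\lambda$, the minimizer also minimizes
$$\sum_Cy_C\big(m_C^2-2(z+\lambda k_C)m_C\big)$$
over $\prod_CI_C$. Thus $m_C$ is the point of $I_C$ nearest to $z+\lambda k_C$ whenever $y_C>0$. We define it in the same way when $y_C=0$. Each $m_C$ now has one of the permitted forms, and
$$\sum_Cy_C(m_C,m_C^2,k_Cm_C+d_C)=(\mu,w^-,q^-),\qquad w^-\le w,\quad q^-\le q .$$
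With the $m_C$ fixed, the left side is linear in $y$. By (F2) and Carathéodory's theorem, it is a convex combination of its values at the vectors of four MD strategies $\pi_5,\dots,\pi_8$.

Finally, a convex combination of $(\mu,w^-,q^-)$ and $(\mu,w^+,q)$ equals $(\mu,w,q')$ with $q'\le q$. So $K_\tau$ contains $(\mu,w,q)$ and every point above it. ∎

**2) Proof of Lemma 5.** Let the formula have $M$ clauses and $n_0$ variables. Let $k$ be least with $2^{1-k}\le1/(3M)$, and put $n=kn_0$ and $\eta=4^{-n}/(3M)$. Number the variables $0,k,\dots,n-k$. A literal is a pair $(j,s)$, where $j$ is a variable and $s=\pm1$ is its sign. For real $z$, define
$$t_0=z,\qquad t_{i+1}=2|t_i|-1,\qquad \Psi(z)=t_n^2+\frac1M\sum_{\text{clauses }\Gamma}\ \min_{(j,s)\in\Gamma}(1-s\,t_j).$$

*If the formula is satisfiable, then $\Psi(z)\le1/(3M)$ for some $z$.* Put $t_n=0$, and define $t_i=\pm(1+t_{i+1})/2$ backwards. Take the minus sign exactly when $i$ is a variable that is false in a fixed satisfying assignment. All $t_i$ lie in $[-1,1]$, so they form the sequence of $z=t_0$. For every variable $j$ we get $1-|t_j|=2^{-k}(1-t_{j+k})\le2^{1-k}$. So every clause has a term that is at most $1/(3M)$.

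*If the formula is unsatisfiable, then $\Psi(z)\ge1/M$ for all $z$.* If $|z|\le1$, all $t_i$ lie in $[-1,1]$ and all terms are non-negative. The assignment "$j$ is true iff $t_j>0$" falsifies some clause, and all terms of that clause are at least $1$. If $|z|>1$, then $1<|t_0|\le t_1\le\dots\le t_n$, so $\Psi(z)\ge t_n^2+1-t_n\ge1$.

*The MDP.* Put $\Lambda_i(c)=4^{-i}(t_i^2+ct_i)-z^2$. This is affine in $c$, and $\Lambda_0(c)=cz$. Substituting $t_i=2|t_{i-1}|-1$ gives, for $c\le2$,
$$\Lambda_i(c)=4^{-i}(1-c)+\min_\pm\Lambda_{i-1}\big(\pm(1-c/2)\big). \tag{6}$$
For each literal $(j,s)$ and each $0\le i\le n$, create states $(j,s,i,c)$ with $c=\pm b_i$, where
$$b_i=2-2^{\,i+1-n}\quad(i>j),\qquad b_i=2\quad(i\le j).$$
In particular $b_n=0$. Add an initial state and one state for each clause. The actions are as follows.

- The initial state has one action, labelled $(0,-2\eta)$, which leads to a uniformly random clause.
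- A clause has an action for each of its literals $(j,s)$. It is labelled $(0,4^{-n})$ and leads to $(j,s,n,0)$.
- A state $(j,s,i,c)$ with $i\ge1$ has two actions, one for each sign, both labelled $(0,4^{-i}(1-c))$. Each leads at random to the two states $(j,s,i-1,\pm b_{i-1})$. The probabilities are chosen so that the last coordinate has expectation $\pm(1-c/2)$, decreased by $s\,4^{j-n}$ if $i=j+1$.
- A state $(j,s,0,c)$ has one final action, labelled $(-c/2,0)$.

The required expectations lie in $[-b_{i-1},b_{i-1}]$, so these probabilities exist. Indeed, for $i>j+1$ we have $1+b_i/2=b_{i-1}$. For $i=j+1$ the absolute value is at most $2-2^{j+1-n}+4^{j-n}\le2$. For $i\le j$ it is at most $2$. Every play has $L=n+3$ actions, all labels lie in $[-1,1]^2$, and $|U|\le1$.

Fix $z$, and charge each action $a$ the cost $V_a-2zU_a$. By (6) and induction on $i$, the least expected cost from $(j,s,i,c)$ is $\Lambda_i(c)$ for $i\le j$, and $\Lambda_i(c)-s\,4^{-n}t_j$ for $i>j$. Therefore
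$$\min_{(U,V)\in Q}\ (V-2zU+z^2)=4^{-n}\Psi(z)-2\eta ,$$
and an MD strategy attains the minimum.

Note that $V-2zU+z^2=V-U^2+(z-U)^2$. For a satisfiable formula, the number $z$ found above gives an MD strategy with $V-U^2\le-\eta$. For an unsatisfiable formula and any $(U,V)\in Q$, taking $z=U$ gives $V-U^2\ge\eta$. ∎

### C. Details for Section VII

**1) Memory.** If $D$ is shallow, apply Theorem 1 at the mean of the given strategy. Otherwise there are two cases.

Suppose that shallowness is violated at some point with $g>0$. Choose $g_0,g_1,h,p$ as in Section IV, so that $g_0>0$. Enter $W(-1,R)$ with probability $p$ and an absorbing loop of reward $1$ with probability $p$. Add a ballast $(g_0-2p,h-g_1)$. Take $R$ so large that $2p\le\min(g_0,\frac12)$ and $pR\le2$. Slow switching again meets $(0,D)$.

A finite-memory strategy $\sigma$ with mean $\mu\le0$ has $\mu=p\,\mathbb E'[d]\in[-2,0]$. Hence
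$$g(\sigma)=g_0+p\,\mathbb E'[d^2]-2\mu-\mu^2\ \ge\ g_0+p\,\mathbb E'[d^2].$$
The formula for $\ell(\sigma)$ is unchanged. So $(g(\sigma),\ell(\sigma))$ dominates the pair described by (4), which lies outside $D$.

Suppose instead that all violations have $g=0$. Then $0<f(0)<\infty$. Moreover $f(0^+)<f(0)$, since otherwise a violation at $g=0$ would persist for small $g>0$, as $D$ is closed. Choose $\ell_1>0$ with $f(0^+)<\ell_1<f(0)$. Use the infinite-memory construction of Section IV with $g_0=0$, $h=f(0)$ and $g_1=h-\ell_1$. Slow switching attains $(0,h)\in D$ at mean $0$.

Every strategy has $\ell\ge\ell_1$, so membership in $D$ forces $g=0$. The zero loop of the ballast then forces $\mathit{mp}=0$ almost surely. With finite memory this implies $\xi>0$, and so $\ell>h$ by (4).

**2) Complexity.** For membership in NP, guess $\tau$ as in Lemma 3 and test whether some $(\mu,w,q)\in K_\tau$ has $\mu\le u$ and $(w-\mu^2,q-w)\in D$.

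By [1, Theorem 4], the least mean achievable with zero global, zero local or zero hybrid variance is computable in polynomial time. By Proposition 1, the last of these is the problem for $D=\{(0,0)\}$. Together with ordinary mean-payoff optimization, this covers the listed requirements. Let $D$ be any other semi-algebraic requirement.

Suppose that, for some rational $\ell_0\ge0$, the section $\{g:(g,\ell_0)\in D\}$ equals $[0,g_0]$ with $0<g_0<\infty$. Put $\varepsilon=c_D/L$, and choose a rational $b$ within $\varepsilon^2\eta/2$ of $g_0$. Use the stopping construction of Case 1 in Section V. On stopping after $a$, enter a Markov chain with
$$\mathbb E[\mathit{mp}]=\varepsilon LU_a,\qquad \mathbb E[\mathit{mp}^2]=b+\varepsilon^2LV_a,\qquad \mathbb E[\mathit{lv}]=\ell_0 .$$
Such a chain is obtained from a ballast by moving a little probability between its loops $\pm B$. The achievable values are $e=\varepsilon U$, $g=b+\varepsilon^2(V-U^2)$ and $\ell=\ell_0$, for $(U,V)\in Q$. With $u=1$, the answer is positive iff the formula is satisfiable.

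If there is no such $\ell_0$, then $f$ is constant on $(0,\infty)$. The constant is not $\infty$, because $D$ is not the quadrant.

- If the constant is positive, use Case 2 of Section V with $\kappa=1$ and $u=0$. Every strategy has $g\ge g_0-\varepsilon^2>0$, and the lower bound on $\ell$ from (5) does not depend on the mean. So the reduction remains correct.
- If the constant is $0$ or $-\infty$, then $0<f(0)<\infty$, because $D$ is not on the list. Take $N^\circ$ with $\kappa=1$, and multiply its rewards by a rational $\rho>0$ of polynomial size such that
$$\rho^2\big(\tfrac14-\beta^2\eta\big)\le f(0)<\rho^2\big(\tfrac14+\beta^2\eta\big).$$
Put $u=\rho$. For a satisfiable formula, some MD strategy has $g=0$ and $\ell\le f(0)$. For an unsatisfiable one, (5) gives $\ell>f(0)$ under every strategy. ∎
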